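\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tW}{\widetilde W}
\newcommand{\hW}{\widehat W}
\newcommand{\tS}{\widetilde S}
\newcommand{\hS}{\widehat S}
\newcommand{\tB}{\widetilde B}
\newcommand{\tU}{\widetilde U}
\newcommand{\I}{\mathcal I}

\title{A short proof of the condition number bound for dual-primal
isogeometric tearing and interconnecting solvers on planar multipatch domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual-primal isogeometric tearing and interconnecting (IETI-DP) method and
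its primal counterpart BDDC solve multipatch discretizations of diffusion
problems. Hofer and Langer bounded their condition numbers by
$C(1+\log^2(H/h))$ in two dimensions, for a fixed spline degree, matching
patches with $C^0$ coupling, quasi-uniform knots and primal vertex values. The
bound holds for coefficient scaling and for stiffness scaling with weights that
are constant along each edge. We give a short, self-contained proof of this
theorem. The coefficient arrays of two neighbouring patches are laid on top of
each other and subtracted. The difference vanishes at two corners, and one
application of the Cauchy--Schwarz inequality along lattice paths then gives
both logarithms. No fractional Sobolev norm, trace or extension theorem, or
discrete Sobolev inequality is used. Patches at the boundary and coefficient
jumps between patches need no separate treatment.
\end{abstract}

\section{Introduction}

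In Isogeometric Analysis (IgA), which goes back to Hughes, Cottrell and Bazilevs
\cite{HCB}, splines describe both the computational domain and the discrete
solution. A domain usually consists of several patches, and these are natural
subdomains for a solver. The IETI-DP method of \cite{KPJT} uses them in the
manner of the finite element method FETI-DP \cite{FLLPR}. Its primal counterpart
is Balancing Domain Decomposition by Constraints (BDDC) \cite{Dohrmann,MDT}. For
the finite element theory, see \cite{MT} and the monographs \cite{TW,Pechstein}.
Beir\~ao da Veiga, Cho, Pavarino and Scacchi \cite{BCPS} analysed BDDC on a
subdivided single patch. Hofer and Langer \cite{HL} obtained the bound
$C(1+\log^2(H/h))$ for planar multipatch domains with $C^0$ coupling.

The proofs known to us pass information from a subdomain to its neighbour by an
extension theorem, and they obtain the logarithms from further estimates. In
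\cite{BCPS,HL}, the spline coefficients are interpolated by bilinear finite
elements. This gives access to the trace and discrete extension theorems in
$H^{1/2}$ and to the finite element edge lemma, which in turn rests on the
discrete Sobolev inequality. An exposition of such finite element tools with
full proofs is given in \cite{LBVM}. Schneckenleitner and Takacs \cite{ST} prove
extension, embedding and tearing estimates directly for splines, and thereby
also control the dependence on the degree. Klawonn, Rheinbach and Widlund
\cite{KRW} work in $H^1$ with cut-off functions, but still need an extension
theorem, Poincar\'e's inequality and the discrete Sobolev inequality. The fully
discrete analysis in \cite{BDMT} builds on discrete trace and lifting theorems.

Our goal is to prove the theorem of \cite{HL} without these tools. The idea is to
subtract before estimating. Two patches with a common edge have coefficient
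arrays of equal width, so one array can be folded onto the other. Their
difference is already an extension of the jump across the edge. By the primal
constraints it vanishes at both ends of the edge, so no mean value and no coarse
interpolant has to be removed. It only remains to cut it off at the other three
sides. The cost of the cut-off is a weighted sum of squares, which we bound by
summing along lattice paths that start at the two zeros. This is the content of
Lemmas~\ref{lem:hardy} and~\ref{lem:cut}.

The individual devices have a history. The coefficient seminorm is that of
\cite{BCPS}, and the algebraic Lemma~\ref{lem:alg} is \cite[Lemma~4.1]{MS}.
Reflection is a classical way of extending functions, and cut-off functions with
gradient of size $1/r$ are standard in substructuring \cite{DSW,TW,KRW}.
Lemma~\ref{lem:hardy} is a simple lattice form of the logarithmic Hardy
inequality in the plane; see \cite{KL,HKP} for finer results on $\mathbb Z^2$.
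We prove it by the method of random paths from electrical network theory
\cite[Chapter~2]{LP}. A related averaging over segments occurs in \cite{BDMT}.
Our contribution is the observation that, after folding, this inequality is all
the analysis that the theorem requires.

We study the diffusion problem
\[
 -\operatorname{div}(\alpha\nabla u)=f\ \text{ in }\Omega,\qquad
 u=0\ \text{ on }\Gamma_D,\qquad
 \alpha\,\partial_n u=g_N\ \text{ on }\Gamma_N=\partial\Omega\setminus\Gamma_D,
\]
where $\Omega\subset\mathbb R^2$ is a bounded, connected Lipschitz domain and
$\Gamma_D$ is a non-empty union of closed patch sides. Its weak solution
$u\in V_D=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\}$ satisfies
\[
 \int_\Omega\alpha\nabla u\cdot\nabla v\,dx
 =\int_\Omega fv\,dx+\int_{\Gamma_N}g_Nv\,ds\qquad\forall v\in V_D .
\]

Section~\ref{sec:iga} describes the discretization and lists the assumptions.
Section~\ref{sec:ieti} introduces the two methods. The theorem is stated in
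Subsection~\ref{sec:prec} and proved in Subsection~\ref{sec:analysis}.
Section~\ref{sec:concl} comments on the scope of the argument.

\section{Preliminaries on isogeometric analysis}\label{sec:iga}

\subsection{Univariate B-splines}

A knot vector $0=\xi_0\le\dots\le\xi_{n+p+1}=1$ is \emph{open} for the degree
$p\ge1$ if $0$ and $1$ occur exactly $p+1$ times and every other knot at most
$p$ times. The Cox--de Boor recursion defines B-splines $N_{0,p},\dots,N_{n,p}$
and $N_{1,p-1},\dots,N_{n,p-1}$, where $N_{i,q}$ has support
$[\xi_i,\xi_{i+q+1}]$. We use three textbook properties \cite{deBoor}. They are
the only results that we quote without proof.
\begin{itemize}
\item[(B1)] At $0$ only $N_{0,p}$ is non-zero, at $1$ only $N_{n,p}$, and both
values equal $1$.
\item[(B2)] For any knot sequence, the $q+1$ B-splines of degree $q$ whose
supports contain a given non-empty knot span form, on that span, a basis of the
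polynomials of degree at most $q$.
\item[(B3)] $\displaystyle\Big(\sum_{i=0}^n b_iN_{i,p}\Big)'
=\sum_{i=1}^n\frac{p\,(b_i-b_{i-1})}{\xi_{i+p}-\xi_i}\,N_{i,p-1}$.
\end{itemize}

\subsection{Multipatch geometries and isogeometric discretization}

Let $\Omega$ be divided into $N\ge2$ non-overlapping patches
$\Omega^{(k)}=G^{(k)}((0,1)^2)$ with diameters $H^{(k)}$. Each patch carries two
open knot vectors, one per direction. We write the same degree $p$ for all of
them. Different degrees change nothing if $p$ denotes the largest one in the
constants. The space $V_h^{(k)}$ consists of the functions $u$ with
\begin{equation}\label{eq:rep}
 (u\circ G^{(k)})(\xi,\eta)=\sum_{i=0}^{n}\sum_{j=0}^{m}
 c(i,j)\,N_{i,p}(\xi)N_{j,p}(\eta),
\end{equation}
where $n$ and $m$ depend on the patch. We call $c$ the \emph{array} of $u$. By
(B1), the trace of $u$ on a side is the spline whose coefficients are the
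corresponding outer row or column of $c$. The corner values of $u$ are the
corner entries of $c$.

\begin{assumption}\label{ass:mesh}
There is $\theta\ge1$ such that, on each patch, all non-empty spans of both knot
vectors have length at least $\hat h^{(k)}/\theta$, where $\hat h^{(k)}$ is the
length of the longest one.
\end{assumption}

\begin{assumption}\label{ass:geo}
Each $G^{(k)}$ is bi-Lipschitz, and the singular values of $\nabla G^{(k)}$ lie
between $H^{(k)}/C_G$ and $C_GH^{(k)}$ almost everywhere.
\end{assumption}

\begin{assumption}\label{ass:match}
Patches meet only in common corners and in complete common sides. A closed side
shared by two patches is called an \emph{edge}, and its end points are called
\emph{vertices}. Along an edge, the non-zero traces of the basis functions of
the two patches coincide, in the same order.
\end{assumption}

\begin{assumption}\label{ass:coef}
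There are numbers $\alpha^{(k)}>0$ with
$\alpha^{(k)}\le\alpha\le C_\alpha\alpha^{(k)}$ on $\Omega^{(k)}$.
\end{assumption}

Assumptions~\ref{ass:mesh}--\ref{ass:match} spell out the setting of \cite{HL},
cf.\ \cite[Section~2]{ST}. In \cite{HL}, quasi-uniformity is defined through
cell diameters but used in the form above, and the analysis is written for
globally constant $\alpha$.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $p$, $\theta$,
$C_G$ and $C_\alpha$, and $a\approx b$ if also $b\lesssim a$. The physical mesh
size is $h^{(k)}=H^{(k)}\hat h^{(k)}$. A knot vector with $\nu$ non-empty spans
has $\nu\le n\le p\nu$, so the dimensions in \eqref{eq:rep} satisfy
\begin{equation}\label{eq:size}
 H^{(k)}/h^{(k)}\ \le\ n,\,m\ \le\ p\,\theta\,H^{(k)}/h^{(k)} .
\end{equation}
Let $V_{D,h}^{(k)}$ be the subspace of $V_h^{(k)}$ of functions that vanish on
$\Gamma_D\cap\partial\Omega^{(k)}$. The Galerkin space consists of the continuous
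functions whose restrictions to the patches lie in these subspaces. We denote the
local energy by $|u|_k^2=\int_{\Omega^{(k)}}\alpha|\nabla u|^2\,dx$ and its
matrix in the B-spline basis by $K^{(k)}$.

\section{The IETI-DP method and its analysis}\label{sec:ieti}

\subsection{Local spaces and jump operator}

Let $W^{(k)}$ be the space of traces of $V_{D,h}^{(k)}$ on the union of the edges
of $\Omega^{(k)}$, and let $W=\prod_kW^{(k)}$. The block diagonal Schur complement
$S:W\to W^*$ is the symmetric operator with
\begin{equation}\label{eq:schur}
 \|w\|_S^2:=\langle Sw,w\rangle
 =\sum_{k=1}^N\min\big\{|u|_k^2:\ u\in V_{D,h}^{(k)}
 \text{ has the trace }w^{(k)}\big\}.
\end{equation}
The continuous elements of $W$ form the subspace $\hW$. On an edge $e$ shared by
the patches $k>l$, we number the coefficients of both traces by $i=0,\dots,n$ in
the same direction. The \emph{jump operator} is
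\[
 (Bw)_{e,i}=w^{(k)}_{e,i}-w^{(l)}_{e,i},\qquad 0<i<n .
\]

\subsection{Intermediate space and primal constraints}

Let $\tW$ be any space with $\hW\subset\tW\subset W$ whose elements are continuous
at all vertices. The largest such space is that of Algorithm~A in \cite{HL}.
Adding edge averages as primal variables gives Algorithm~C. Jumps of vertex
values vanish on $\tW$, which is why we have left them out of $B$.

Let $\tS$ and $\hS$ be the restrictions of the form $S$ to $\tW$ and $\hW$. Both
are positive definite. Indeed, if $w\in\tW$ and $\|w\|_S=0$, the minimizers in
\eqref{eq:schur} are constants. These agree at the vertices, and one of them is
zero because $\Gamma_D\neq\emptyset$.

Put $\tU^*=B\tW$, and let $\tB:\tW\to\tU^*$ be the restriction of $B$. The dual
$\tU$ of $\tU^*$ is the space of Lagrange multipliers modulo those that vanish on
$B\tW$. The IETI-DP method solves a system with the operator
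$F=\tB\tS^{-1}\tB^T:\tU\to\tU^*$, while BDDC solves a system with $\hS$.

\subsection{Preconditioning}\label{sec:prec}

On an edge $e$ between the patches $k$ and $l$, we use the weights
$\delta_e^{(k)}=\rho_e^{(k)}/(\rho_e^{(k)}+\rho_e^{(l)})$ with one of two choices:
\begin{itemize}
\item coefficient scaling: $\rho_e^{(k)}=\alpha^{(k)}$;
\item stiffness scaling: $\rho_e^{(k)}$ is a diagonal entry of $K^{(k)}$, chosen
arbitrarily for each pair $(k,e)$.
\end{itemize}
The second choice is the modified stiffness scaling, with one representative
value, for which the bound is proved in \cite{HL}. Remark~\ref{rem:stiff} shows
that the modification is needed.

The scaled jump operator is
$(B_Dw)_{e,i}=\delta_e^{(l)}w^{(k)}_{e,i}-\delta_e^{(k)}w^{(l)}_{e,i}$ for $k>l$
and $0<i<n$. As $\delta_e^{(k)}+\delta_e^{(l)}=1$, we have $BB_D^T=I$. For
$w\in\tW$, the operator $P_D=B_D^T\tB$ satisfies
\begin{equation}\label{eq:PD}
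 (P_Dw)^{(k)}=\delta_e^{(l)}\big(w^{(k)}-w^{(l)}\big)\quad\text{on }e,
\end{equation}
for either order of $k$ and $l$. Hence $E_D=I-P_D$ replaces both traces on $e$ by
$\delta_e^{(k)}w^{(k)}+\delta_e^{(l)}w^{(l)}$, and so projects $\tW$ onto $\hW$.
In particular, $P_D$ maps $\tW$ into itself. The scaled Dirichlet preconditioner
and the BDDC preconditioner are
\[
 M_{sD}^{-1}=B_DSB_D^T:\tU^*\to\tU,\qquad
 M_{BDDC}^{-1}=E_D\tS^{-1}E_D^T:\hW^*\to\hW .
\]
The following statement contains the bounds of
\cite[Theorems~5 and~8, Lemma~4]{HL}, which are proved there in two dimensions.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\mathbb R^2$, let Assumptions~\ref{ass:mesh}--\ref{ass:coef}
hold, and let all vertex values be primal. For either of the two scalings above,
\[
 \kappa(M_{BDDC}^{-1}\hS),\ \ \kappa(M_{sD}^{-1}F)\ \le\
 C\max_{1\le k\le N}\Big(1+\log^2\frac{H^{(k)}}{h^{(k)}}\Big).
\]
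The constant $C$ depends only on $p$, $\theta$, $C_G$ and $C_\alpha$. In
particular, it is independent of $N$, $H^{(k)}$, $h^{(k)}$ and $\alpha^{(k)}$.
\end{theorem}

\subsection{Analysis of the preconditioners}\label{sec:analysis}

\subsubsection{General results}

\begin{definition}
Let $\I=\{0,\dots,n\}\times\{0,\dots,m\}$ with $n,m\ge1$. A \emph{link} is an
unordered pair of horizontally or vertically adjacent nodes of $\I$. For an array
$c:\I\to\mathbb R$, we set
\[
 |c|_\nabla^2=\sum_{\text{links }\{x,y\}}\big(c(x)-c(y)\big)^2 .
\]
\end{definition}

This seminorm does not change when the array is reflected or transposed. Its
equivalence with the energy is known from \cite{BCPS,HL}, and we include a proof.

\begin{lemma}\label{lem:norm}
If $u\in V_h^{(k)}$ has the array $c$, then
$|u|_k^2\approx\alpha^{(k)}|c|_\nabla^2$.
\end{lemma}

\begin{proof}
Let $q\in\{p-1,p\}$ and rescale a non-empty knot span to $(0,1)$. The $q+1$
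polynomials in (B2) depend continuously on the neighbouring knots, since the
denominators in their recursion are at least $1$. By Assumption~\ref{ass:mesh},
these knots lie in a fixed compact set. So the eigenvalues of the Gram matrix of
the polynomials are $\approx1$. Scaling back and summing over the spans gives
\[
 \Big\|\sum_ib_iN_{i,q}\Big\|_{L^2(0,1)}^2\approx\hat h^{(k)}\sum_ib_i^2 .
\]
Now differentiate $z=u\circ G^{(k)}$ by (B3), and apply this equivalence once in
each variable. Since $\xi_{i+p}-\xi_i\approx\hat h^{(k)}$, the powers of
$\hat h^{(k)}$ cancel, and
$\|\partial_\xi z\|_{L^2}^2\approx\sum_{i\ge1,\,j}(c(i,j)-c(i-1,j))^2$. The same
holds in the other direction. Finally,
$|u|_k^2\approx\alpha^{(k)}\|\nabla z\|_{L^2}^2$ by a change of variables and
Assumptions~\ref{ass:geo} and~\ref{ass:coef}.
\end{proof}

Both logarithms in Theorem~\ref{thm:main} come from the next lemma.

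\begin{lemma}\label{lem:hardy}
Let $L=\log(n+m+1)$. If $d:\I\to\mathbb R$ satisfies $d(0,0)=0$, then
\[
 \sum_{(i,j)\in\I}\frac{d(i,j)^2}{(1+i+j)^2}\le L^2\,|d|_\nabla^2 .
\]
\end{lemma}

\begin{proof}
For $t\in[0,1)$, consider the lattice path
\[
 x_r=\big(\lfloor rt\rfloor,\ r-1-\lfloor rt\rfloor\big),\qquad r=1,2,\dots
\]
It starts at $(0,0)$, and each step goes one unit to the right or upwards. Its
nodes in $\I$ therefore form an initial segment $x_1,\dots,x_R$ with
$R\le n+m+1$, and $\sum_{r=2}^R1/r\le L$. Telescoping from $d(x_1)=0$ and the
Cauchy--Schwarz inequality give $d(x_r)^2\le LQ$ for all $r\le R$, where
$Q=\sum_{s=2}^Rs\,(d(x_s)-d(x_{s-1}))^2$. Hence
\[
 \sum_{r=2}^R\frac{d(x_r)^2}{r}\ \le\
 L^2\sum_{s=2}^Rs\,\big(d(x_s)-d(x_{s-1})\big)^2 .
\]
We integrate this over $t$. A node $(i,j)$ with $1+i+j=r$ lies on the path exactly
when $t\in[i/r,(i+1)/r)$, an interval of length $1/r$. So the left-hand side
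integrates to the sum in the lemma. A link whose upper or right end has
$1+i+j=s$ is used only if that end is visited, hence for a set of $t$ of measure
at most $1/s$. So the right-hand side integrates to at most $L^2|d|_\nabla^2$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $d:\I\to\mathbb R$ satisfy $d(0,0)=d(n,0)=0$. Then there is an array
$v:\I\to\mathbb R$ that equals $d$ for $j=0$, vanishes for $i=0$, for $i=n$ and
for $j=m$, and satisfies
\[
 |v|_\nabla\le(1+4\beta L)\,|d|_\nabla,\qquad
 \beta=2+n/m,\quad L=\log(n+m+1).
\]
\end{lemma}

\begin{proof}
For $x=(i,j)$, put
\[
 r(x)=1+j+\min\{i,n-i\},\qquad
 \chi(x)=\max\Big\{0,\ 1-\frac{\beta j}{r(x)}\Big\},\qquad v=\chi d .
\]
We have $\chi=1$ for $j=0$. At all nodes with $j\ge1$ on the other three sides,
$r\le\beta j$ and so $\chi=0$. As $d$ vanishes at the two remaining corners, $v$
has the required boundary values.

Let $\{x,y\}$ be a link, with $x$ its upper or right end. Along a link, $j$ and
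$r$ change by at most $1$, and $0\le j\le r$ everywhere. Thus $j/r$ changes by at
most $2/r(x)$, and $\chi$ by at most $2\beta/r(x)$. Since $0\le\chi\le1$,
\[
 |v(x)-v(y)|\le|d(x)-d(y)|+2\beta\,\frac{|d(x)|}{r(x)} .
\]
Each node plays the role of $x$ for at most two links. Lemma~\ref{lem:hardy},
applied from $(0,0)$ and from $(n,0)$, gives
$\sum_xd(x)^2/r(x)^2\le2L^2|d|_\nabla^2$. The claim follows from the triangle
inequality in $\ell^2$ over the links.
\end{proof}

\subsubsection{Condition number estimate}

One algebraic fact, \cite[Lemma~4.1]{MS}, serves both methods.

\begin{lemma}\label{lem:alg}
Let $R:\tW\to Y$ and $J:Y\to\tW$ be linear maps with $RJ=I$. Then the eigenvalues
of $(R\tS^{-1}R^T)(J^T\tS J)$ lie in $[1,\|JR\|_S^2]$.
\end{lemma}

\begin{proof}
Equip $\tW$ with the inner product of $\tS$, and $Y$ with the inner product that
makes $J$ an isometry. The adjoint of $R$ is then $R^*=\tS^{-1}R^TJ^T\tS J$, so
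the operator in question is $RR^*$. Its largest eigenvalue is
$\|R\|^2=\|JR\|_S^2$. Its smallest eigenvalue is at least $1$, because
$\|y\|^2=(RJy,y)=(Jy,R^*y)\le\|y\|\,\|R^*y\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Lemma~\ref{lem:alg} twice. With $R=E_D$ and the inclusion
$J:\hW\to\tW$, it gives
$\kappa(M_{BDDC}^{-1}\hS)\le\|E_D\|_S^2\le(1+\|P_D\|_S)^2$. With $R=\tB$ and
$J=B_D^T:\tU^*\to\tW$, it gives
$\kappa(M_{sD}^{-1}F)=\kappa(FM_{sD}^{-1})\le\|P_D\|_S^2$. It therefore suffices to
show that
\begin{equation}\label{eq:goal}
 \|P_Dw\|_S\lesssim\Lambda\,\|w\|_S\quad\forall w\in\tW,\qquad
 \Lambda:=1+\max_k\log\big(H^{(k)}/h^{(k)}\big).
\end{equation}

\emph{The weights.} The array of a single basis function has
$|c|_\nabla^2\in\{2,3,4\}$. By Lemma~\ref{lem:norm}, every diagonal entry of
$K^{(k)}$ is $\approx\alpha^{(k)}$. Hence $\rho_e^{(k)}\approx\alpha^{(k)}$ for both
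scalings, and $\delta_e^{(l)}\le\min\{1,\rho_e^{(l)}/\rho_e^{(k)}\}$ yields
\begin{equation}\label{eq:weights}
 \alpha^{(k)}\big(\delta_e^{(l)}\big)^2\lesssim\min\{\alpha^{(k)},\alpha^{(l)}\}.
\end{equation}

\emph{Folding across an edge.} Let $w\in\tW$, let $u^{(k)}$ be the minimizers in
\eqref{eq:schur}, and let $c^{(k)}$ be their arrays. Fix a patch $k$ and one of its
edges $e$, shared with the patch $l$. Reflect and transpose $c^{(k)}$ and $c^{(l)}$
so that in both arrays the row $j=0$ belongs to $e$ and runs in the same
direction. By Assumption~\ref{ass:match}, both arrays have the same columns
$i=0,\dots,n$. Let $m_k$ and $m_l$ be the indices of their last rows, put
$m=\min\{m_k,m_l\}$, and define
\[
 d=c^{(k)}-c^{(l)}\qquad\text{on }\{0,\dots,n\}\times\{0,\dots,m\}.
\]
Then $|d|_\nabla\le|c^{(k)}|_\nabla+|c^{(l)}|_\nabla$. Moreover,
$d(0,0)=d(n,0)=0$, because $w$ is continuous at the vertices. Using
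\eqref{eq:size} for both patches, we get $n/m\le p\theta$ and
$\log(n+m+1)\lesssim\Lambda$. So the array $v$ from Lemma~\ref{lem:cut} satisfies
$|v|_\nabla\lesssim\Lambda|d|_\nabla$.

Append zero rows to $v$ up to $j=m_k$. This does not change $|v|_\nabla$, since
the row $j=m$ is zero. The result is the array of a function
$v_e^{(k)}\in V_h^{(k)}$ that equals $w^{(k)}-w^{(l)}$ on $e$ and vanishes on the
other three closed sides of the patch. In particular,
$v_e^{(k)}\in V_{D,h}^{(k)}$. Lemma~\ref{lem:norm} and \eqref{eq:weights} give
\begin{equation}\label{eq:edge}
 \big|\delta_e^{(l)}v_e^{(k)}\big|_k^2
 \lesssim\Lambda^2\min\{\alpha^{(k)},\alpha^{(l)}\}
 \big(|c^{(k)}|_\nabla^2+|c^{(l)}|_\nabla^2\big)
 \lesssim\Lambda^2\big(|u^{(k)}|_k^2+|u^{(l)}|_l^2\big).
\end{equation}

\emph{Summation.} Let $e$ run over the at most four edges of the patch $k$, and
let $l=l(k,e)$ be the neighbour across $e$. By \eqref{eq:PD}, the function
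$\sum_e\delta_e^{(l)}v_e^{(k)}$ has the trace $(P_Dw)^{(k)}$. It is thus admissible
in \eqref{eq:schur}, and \eqref{eq:edge} gives
\[
 \|P_Dw\|_S^2\le4\sum_k\sum_e\big|\delta_e^{(l)}v_e^{(k)}\big|_k^2
 \lesssim\Lambda^2\sum_k\sum_e\big(|u^{(k)}|_k^2+|u^{(l)}|_l^2\big)
 \le8\Lambda^2\|w\|_S^2 .
\]
This is \eqref{eq:goal}.
\end{proof}

The following remark is not part of the proof. It explains the form of the
stiffness scaling in the theorem.

\begin{remark}\label{rem:stiff}
The bound can fail if each coefficient is weighted with its own diagonal entry.
The harm done by oscillating weights is known for finite elements
\cite{KRW,Pechstein}, and here is an example within our assumptions. Take two unit
squares with a common side, $\Gamma_D=\partial\Omega$, $\alpha=1$, $p=1$ and
$h=1/(4\nu)$ with a large integer $\nu$. Let the spans along the edge repeat the
pattern $h,h,2h$. Let the spans normal to it have length $\tau=h$ in the first
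patch and $\tau=2h$ in the second. At an edge node between spans of lengths $s$
and $s'$, the diagonal entry is
$\frac{s+s'}3\big(\frac{\tau}{ss'}+\frac1\tau\big)$. The weights of the first
patch therefore repeat the pattern $\frac49,\frac12,\frac12$.

Let $w^{(1)}$ interpolate $\xi(1-\xi)$ on the edge, and let $w^{(2)}=0$. Extending
$w^{(1)}$ with the factor $1-\eta$ shows that $\|w\|_S\lesssim1$. But
$\gtrsim1/h$ pairs of adjacent coefficients of $E_Dw$ differ by $\gtrsim1$. By
Lemma~\ref{lem:norm} and the proof of Lemma~\ref{lem:alg}, the largest eigenvalue
of $M_{BDDC}^{-1}\hS$ is $\|E_D\|_S^2\gtrsim1/h$. Next, let $\psi\in\hW^*$ pick the
coefficient with $i=1$. The coefficient with $i=0$ is zero, so
Lemma~\ref{lem:norm} gives $|\psi(E_Dw)|\lesssim\|w\|_S$ for all $w\in\tW$, that
is, $\langle\psi,M_{BDDC}^{-1}\psi\rangle\lesssim1$. Testing with the basis
function $i=1$ gives $\langle\psi,\hS^{-1}\psi\rangle\gtrsim1$. The smallest
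eigenvalue is at most the quotient of these two numbers. Hence
$\kappa(M_{BDDC}^{-1}\hS)\gtrsim1/h$.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have reproved the condition number bound of \cite{HL} for IETI-DP and BDDC on
planar, matching multipatch discretizations with quasi-uniform knots and primal
vertices. Folding one coefficient array onto its neighbour takes the place of the
trace and extension theorems. A Hardy inequality, obtained by summing along
lattice paths, takes the place of the discrete Sobolev inequality and the
estimates in $H^{1/2}$. A single argument covers both methods, both edgewise
constant scalings, patches at the boundary and coefficient jumps between patches.

The folding uses the tensor product structure of the patches, so the proof does
not apply to the irregular subdomains of \cite{KRW}. As in \cite{HL}, the analysis
is two-dimensional and the constant depends on $p$. For a bound that is explicit
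in the degree, we refer to \cite{ST}.

\end{document}
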